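# Randomized Sampling Policies for Tracking Markov Networks: Near-Optimal Error under a Constant-Factor Larger Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the tracking of a dynamic network when only a few nodes can be sampled per time step, each revealing the exact states of its adjacent links. The error is the expected number of wrongly estimated links, and the benchmark is the best adaptive policy that samples $K$ nodes per step. For independent links that follow arbitrary known finite-state Markov chains, we prove two guarantees. A randomized version of the myopic policy comes within a factor $1+\varepsilon$ of the benchmark using $O(K/\varepsilon^2)$ nodes per step. A variant that favors recently arisen uncertainty comes within a factor $O(\varepsilon^{-3})$ using $2\lceil(1+\varepsilon)K\rceil$ nodes. The constants are absolute, and the bounds hold for every topology, horizon, and discount factor. The budget factor 2 is the computational threshold: below it, any finite error ratio is NP-hard under the Unique Games Conjecture. We extend the second guarantee to interacting ON-OFF links that start from a known equilibrium sample, with a constant that depends on a bound on their mutual influence.**

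***Index Terms*—Node sampling, dynamic networks, restless bandits, resource augmentation, correlated links.**

## I. Introduction

A monitor that can query only a few nodes of a large network must infer the remaining links from old observations. In a data center, for example, examining one server refreshes what is known about all the dependencies that involve it, while knowledge of the other dependencies decays. Two features make the choice of nodes difficult. The speed of the decay depends on the values last observed, and each link can be refreshed from either of its ends.

He, Anandkumar, and Agrawal [1] formulated this problem for independent ON-OFF Markov links. They cast link sampling as a restless bandit and observed that node sampling falls outside that framework. For node sampling they proposed a heuristic based on Whittle's indices and evaluated it by simulation. Their work leaves three questions. Does any efficient node sampling policy provably compete with the optimal one? How much extra sampling does this require? Can correlation between links be admitted?

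### A. Our Approach & Contributions

We compare policies by their tracking error, since accuracy is uninformative as a ratio: a binary link can be guessed correctly half the time without any sampling. When every link is random at every step, zero error requires a vertex cover. An efficient policy must therefore be allowed a larger budget than the optimal policy, whose budget we denote by $K$. All budgets are enforced at every step, and $\varepsilon\in(0,1]$.

• *Near-optimal tracking:* Repeatedly draw an unobserved link with probability proportional to its chance of being wrongly estimated, and sample both of its endpoints. For independent Markov links, $\lceil 10^4K/\varepsilon^2\rceil$ draws per step give at most $1+\varepsilon$ times the optimal error (Theorem 1). The chains may have any finite number of states and may be periodic, reducible, or time-varying.

• *The budget threshold:* For the same links, a modified rule achieves a constant error ratio with $2\lceil(1+\varepsilon)K\rceil$ nodes (Theorem 2). A finite ratio with $(2-\varepsilon)K$ nodes would break the factor-2 barrier for vertex cover (Proposition 1). Under link sampling, $\lceil(1+\varepsilon)K\rceil$ links suffice.

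• *Correlated links:* The same budget gives a constant ratio for jointly Markov ON-OFF links whose mutual influence is bounded, starting from a known equilibrium sample (Theorem 3). This includes models of triadic closure. Under unrestricted correlation, every constant budget factor is NP-hard (Proposition 2).

The main idea is to cut the error probability of each link into horizontal *layers* and to date each layer by when it appeared. We show that even an adaptive policy can avoid little of this error unless it observes links after their layers appear. Tracking then becomes an online scheduling problem in which the layers are the requests.

Our results assume exact observations and the 0–1 loss. The constants are large and have not been optimized.

### B. Related Work

General restless bandits [2] are PSPACE-hard [3]. Index policies are asymptotically optimal under additional conditions [4], and Chen and Liew [5] give an asymptotically optimal index for monitoring finite-state Markov sources. Guha, Munagala, and Shi [6] obtain constant-factor approximations of the reward for two-state and monotone bandits. These results concern arms that are activated separately.

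Constant-factor policies are known for the age of information of correlated sources [7] and for correlated Wiener processes [8]. There the cost of a schedule does not depend on the observed values. Sun and Pappas [9] treat Markov sources with overlapping sensor coverage and a scheduler that sees the source states, and they compare their policies with a lower bound numerically. We know of no earlier multiplicative error guarantee for node sampling against the optimal adaptive policy.

Several of our ingredients are borrowed. Comparing with an optimum that has fewer resources follows Kalyanasundaram and Pruhs [10]. Serving the most recent fraction of the requests is the idea of Edmonds and Pruhs [11], used for broadcast scheduling in [12]. Azar et al. [13] study vertex cover with delay, in which requests are given and nodes are priced. Taking both endpoints of an edge is the classical vertex cover heuristic. Drawing in proportion to the remaining cost is familiar from clustering [14], and proportional probing of evolving graphs appears in [15]. What is new here is the reduction from partially observed Markov links to such requests (Lemma 2), and the guarantees that follow from it.

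Section II states the problem and Section III develops the layer decomposition. Sections IV and V treat independent links under large and minimal budgets, Section VI treats correlated links, Section VII compares other policies, and Section VIII concludes.

## II. Problem Formulation

*Notations:* We write $I(\cdot)$ for the indicator function and $u^+=\max(u,0)$. Intervals of time consist of integers.

### A. Dynamic Networks and Temporal Process

The base network is $G=(V,E)$. Each link $e$ is a nonempty set of at most $f$ nodes. Until Section VI, the link states $S_e(t)$ are independent finite-state Markov chains with known, possibly time-varying, transition matrices. We take $S_e(0)$ to be known. This loses no generality, because a dummy state at time 0 can produce any distribution at time 1.

### B. Sampling Constraints

At each step $t\ge1$, a policy selects nodes using its past observations and private randomness. It observes $S_e(t)$ for every link containing a selected node, and then outputs estimates $\widehat S_e(t)$ of all links. Let $\Pi_K$ be the set of policies that select at most $K\geq 1$ nodes at every step.

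Node sampling in [1] is the case $f=2$. Link sampling is the case $f=1$, with a private node for each link. Larger $f$ describes sampling of subgraphs, with each link lying in at most $f$ of them.

### C. Tracking Error

The error of a policy $\pi$ over $T$ steps is

$$J_T(\pi):=\sum_{t=1}^T\sum_{e\in E}\mathbb P[\widehat S_e(t)\ne S_e(t)].\tag{1}$$

Our policies do not depend on $T$, and we prove bounds $J_T(\pi)\le C\,J_T(\sigma)$ for every $T$ and every $\sigma\in\Pi_K$. The error discounted by $\beta$ equals $(1-\beta)\sum_T\beta^{T-1}J_T$. Hence the same bounds hold for every discount factor, and also for the long-run average.

## III. Preliminaries

### A. Layers of Uncertainty

Let $r_e(t)$ be the error probability of the maximum a posteriori (MAP) estimate of $S_e(t)$, given the observations of our policy $\pi$ before step $t$. For binary links this is the myopic index of [1].

Each of our policies uses an index $w_e(t)\in[0,1]$ computed before step $t$. A *layer* is a pair $x=(e,z)$ with *level* $z\in(0,1)$. The *mass* $|\mathcal B|$ of a set of layers is its Lebesgue measure in $z$, summed over links.

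*Definition 1:* Layer $(e,z)$ is *pending* at step $t$ if $z<w_e(t)$. It is *paid* at $t$ if it is pending and $\pi$ does not observe $e$ at $t$. The *birth time* $b(x)$ of a pending layer is the last step before $t$ at which it was not paid, or 0 if there is none. Its *age* is $a(x):=t-b(x)\ge1$.

Let $F(t)$ be the mass paid at step $t$, with $F(0)=0$. If $w=r$ and $\pi$ uses MAP estimates, then $J_T(\pi)=\mathbb E\sum_{t\le T}F(t)$. A pending layer of age at least 2 was paid at step $t-1$.

At each step our policies make $L$ *draws*. The *pool* $\mathcal R_j$ before draw $j$ consists of the pending layers whose links contain no node selected so far in this step. Write $R_j=|\mathcal R_j|$. Draw $j$ chooses a layer $x_j=(e_j,z_j)\in\mathcal R_j$ and selects all nodes of $e_j$. If $R_j=0$, the draw is skipped and terms involving $x_j$ are read as zero. Thus $\pi\in\Pi_{fL}$.

### B. Comparison with a Reference Policy

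Fix $\sigma\in\Pi_K$ and run it on the same link trajectories as $\pi$, with independent randomness. We say that $\sigma$ *covers* a pending layer $x=(e,z)$ at step $t$ if it observes $e$ at some step in $(b(x),t]$.

Let $\mathcal H_t$ be the history of the draws and observations of $\pi$ before step $t$. Define

$$\alpha(x):=\mathbb P[\sigma\text{ covers }x\mid\mathcal H_t],\qquad \ell_e:=\mathbb P[\sigma\text{ errs on }e\text{ at }t\mid\mathcal H_t],\tag{2}$$

and $\ell:=\sum_e\ell_e$, suppressing $t$. Then $\mathbb E\sum_{t\le T}\ell=J_T(\sigma)$. Given $\mathcal H_t$, the draws of step $t$ are independent of the trajectories and of $\sigma$. Conditioning on these draws therefore does not change (2). We write $\mathbb E_j$ for expectation given $\mathcal H_t$ and the first $j-1$ draws of step $t$.

The first lemma expresses the budget of $\sigma$.

*Lemma 1:* For each $t$, let $\mathcal B(t)$ be a set of pending layers that includes all paid layers and is determined by $\mathcal H_t$ and the draws of step $t$. Put

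$$\Gamma_j(t):=\alpha(x_j)\,\big|\{x\in\mathcal B(t):a(x)\ge a(x_j)\}\big|.$$

Then

$$\mathbb E\sum_{t\le T}\sum_{j\le L}\Gamma_j(t)\le K\,\mathbb E\sum_{t\le T}|\mathcal B(t)|.\tag{3}$$

*Proof:* Call a draw a *hit* if $\sigma$ covers the drawn layer. A hit at step $t$ has a witness $(v,s)$, where $v\in e_j$ was sampled by $\sigma$ at step $s\in(b(x_j),t]$. The draw selects $v$. Consequently, layers of links containing $v$ leave the pool for the rest of step $t$, and at later steps their birth times are at least $t\ge s$. Distinct hits thus have distinct witnesses.

Fix a layer $x$ and a time $b$. The steps $t\le T$ at which $x$ belongs to $\mathcal B(t)$ with birth time $b$ form an interval $(b,b+m]$. Indeed, if $t$ is such a step, then $x$ is paid throughout $(b,t)$. During this interval, any hit on a layer no older than $x$ has its witness time in $(b,b+m]$. There are at most $Km$ such hits.

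Summing over $b$ and integrating over $x$ gives (3) on every sample path, with $I(\text{draw }j\text{ is a hit})$ in place of $\alpha(x_j)$. Now take expectations, conditioning each term on $\mathcal H_t$ and the draws of step $t$. ∎

The second lemma shows that $\sigma$ must cover layers in order to avoid errors.

*Lemma 2:* Let $w_e=\min(r_e,\zeta)$ for a fixed $\zeta\in(0,1]$. For every link and step,

$$\int_0^{w_e}\big(1-\alpha(e,z)-z\big)^+dz\le\ell_e.\tag{4}$$

If $\zeta=1$, then also

$$r_e\le\ell_e+8\int_0^{r_e}\alpha(e,z)\,dz.\tag{5}$$

*Proof:* Condition on $\mathcal H_t$ throughout. Let $b_0$ be the last step before $t$ at which $\pi$ observed $e$, or 0. Once the randomness of $\pi$ is fixed, its history prescribes the states at a fixed set of link–time pairs. Hence the links remain independent, and after $b_0$ link $e$ follows its own chain from the known state $S_e(b_0)$.

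For $s\in[b_0,t]$, let $\mathcal T_s$ be the event that $S_e(s)$ equals a fixed most likely value, and let $\rho_s=\mathbb P[\mathcal T_s^c]$. Then $\rho_{b_0}=0$ and $\rho_s=r_e(s)$ for $s>b_0$. Put $r=\rho_t$ and assume $r>0$. For $0<z<r$, let

$$b(z):=\max\{s\in[b_0,t-1]:\rho_s\le z\}.$$

This is nondecreasing in $z$, and it is the birth time of $(e,z)$ when $z<w_e$. Let $\mathcal N_s$ be the event that $\sigma$ does not observe $e$ in $(s,t]$. Then $\alpha(z):=\mathbb P[\mathcal N_{b(z)}^c]$ is nonincreasing and agrees with (2).

Let $\mathcal F_s$ be generated by the randomness of $\sigma$, the other links up to time $t$, and link $e$ up to time $s$. This information suffices to run $\sigma$ until it first samples $e$ after $s$, or through step $t$ if it does not. Thus $\mathcal N_s\in\mathcal F_s$, and on $\mathcal N_s$ the estimate of $\sigma$ is $\mathcal F_s$-measurable.

Conditioning on $\mathcal T_s$ changes any probability by at most $\rho_s$. By the Markov property, on $\mathcal T_s$ every guess of $S_e(t)$ is therefore wrong with probability at least $r-\rho_s$, given $\mathcal F_s$.

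Let $\tau$ be the first time $s\in\{b(z):0<z<r\}$ at which $\mathcal N_s\cap\mathcal T_s$ holds. Put $Z=\rho_\tau$, or $Z=r$ if there is no such time. The events $\{\tau=s\}\in\mathcal F_s$ are disjoint, so

$$\ell_e\ge\mathbb E[r-Z]=\int_0^r\mathbb P[Z\le z]\,dz.\tag{6}$$

If $\mathcal N_{b(z)}\cap\mathcal T_{b(z)}$ holds, then $\tau=b(z')$ for some $z'\le z$, and hence $Z\le z$. This event has probability at least $1-\alpha(z)-z$, which proves (4).

For (5), put $y_i=2^{-i}r$ and $u_i=b(y_i)$ for $i\ge1$. Define

$$A:=\int_0^rI(\mathcal N^c_{b(z)})\,dz,\qquad \mathcal E:=\bigcup_{i\ge2}\big(\mathcal N^c_{u_i}\cap\mathcal T_{u_i}\cap\mathcal T^c_{u_{i-1}}\big).$$

We claim that $Z\le2A$ almost surely outside $\mathcal E$. For all large $i$, the time $u_i$ is constant and $\rho_{u_i}=0$, so $\mathcal T_{u_i}$ holds. If $\mathcal N_{u_i}$ also holds for these $i$, then $Z=0$. Otherwise, let $i$ be the smallest index for which $\mathcal N^c_{u_i}\cap\mathcal T_{u_i}$ holds. Then $A\ge y_i$. If $i=1$, we have $Z\le r\le2A$. If $i>1$, then $\mathcal T_{u_{i-1}}$ holds outside $\mathcal E$, and minimality forces $\mathcal N_{u_{i-1}}$. Hence $Z\le y_{i-1}\le2A$, as claimed.

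Since $\mathcal N_{u_i}\in\mathcal F_{u_i}$ and $u_i\le u_{i-1}$, the Markov property gives

$$\mathbb P[\mathcal E]\le\sum_{i\ge2}\alpha(y_i)\,\mathbb P[\mathcal T^c_{u_{i-1}}\mid\mathcal T_{u_i}]\le\sum_{i\ge2}\alpha(y_i)\frac{2y_i}{1-y_i}\le\frac{16}3\int_0^r\alpha(z)\,dz.$$

The last step uses $y_i\le1/4$ and the monotonicity of $\alpha$. As $\mathbb EA=\int_0^r\alpha$ and $Z\le1$, we get $\mathbb EZ\le8\int_0^r\alpha$. Substituting into (6) proves (5). ∎

*Remarks:* An observation made when a link is almost certain carries almost no information, so it cannot remove uncertainty that arises later. This holds for every Markov chain, which is why no mixing or indexability condition appears.

## IV. Network Tracking under a Constant-Factor Larger Budget

### A. Randomized Myopic Policy

The myopic policy serves the largest indices. Algorithm 1 draws in proportion to them instead. It needs no knowledge of $K$, the horizon, or the discount factor.

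**Algorithm 1** Randomized Myopic Policy

**Require:** Current beliefs, number of draws $L$.
**Ensure:** At most $fL$ nodes are sampled at step $t$.

1. Compute $w_e=r_e(t)$ for all links.
2. Repeat $L$ times: among the links with no selected node, draw one with probability proportional to $w_e$, and select all its nodes.
3. Sample the selected nodes, update the beliefs, and output MAP estimates.

### B. Performance Guarantee

*Theorem 1:* For independent Markov links and $L\ge10^4K$, Algorithm 1 satisfies

$$J_T(\pi)\le\Big(1+100\sqrt{K/L}\Big)J_T(\sigma)\qquad\text{for all }T\text{ and all }\sigma\in\Pi_K.$$

*Proof:* Attach to each drawn link $e_j$ an independent uniform level $z_j\in(0,r_{e_j})$. Then $x_j$ is uniform on $\mathcal R_j$. Put

$$\chi(e,z):=(1-\alpha(e,z)-z)^+,\qquad C_j:=\int_{\mathcal R_j}\alpha.$$

Integrating $1\le\alpha+\chi+z$ over the pool, and using (4) and $r_e\le1$, gives the first inequality below. The second follows from (5):

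$$R_j\le2C_j+2\ell,\qquad R_j\le\ell+8C_j.\tag{7}$$

Let $H=\lfloor L/2\rfloor$. Let $D(t)=R_{H+1}$ be the mass left after $H$ draws, and put $\overline D=\mathbb E\sum_{t\le T}D(t)$.

*1) The first $H$ draws achieve a constant ratio.* Let $\mathcal O$ be the set of pending layers of age at least 2. Apply Lemma 1 with $\mathcal B(t)=\mathcal R_{H+1}\cup\mathcal O$. Since $|\mathcal O|\le F(t-1)\le D(t-1)$, with $D(0):=0$, the right side of (3) is at most $2K\overline D$.

Fix $j\le H$ with $R_j>0$, and put $C_j^o=\int_{\mathcal R_j\cap\mathcal O}\alpha$. Layers outside $\mathcal O$ are younger than those inside, and for pairs inside $\mathcal O$ we use symmetry. This gives

$$\mathbb E_j\Gamma_j\ge\frac1{R_j}\int_{\mathcal R_j}\int_{\mathcal R_j\cap\mathcal O}\alpha(x')\alpha(x)I\big(a(x)\ge a(x')\big)\,dx\,dx'\ge\frac{C_j^oC_j}{2R_j}.$$

Multiplying the first inequality of (7) by $C_j^o/R_j\le1$ now yields

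$$C_j^o\le4\,\mathbb E_j\Gamma_j+2\ell.\tag{8}$$

If $x_j$ has age 1, then $\Gamma_j\ge\alpha(x_j)D$. In all cases $D\le R_j$. Multiplying $1\le\alpha(x_j)+\chi(x_j)+z_j$ by $D$ therefore gives

$$D\le\Gamma_j+R_j\alpha(x_j)I(x_j\in\mathcal O)+R_j\chi(x_j)+Dz_j.$$

Under $\mathbb E_j$, the second term has mean $C_j^o$, and the third has mean at most $\ell$ by (4). The mass $D$ depends on the drawn links but not on their levels, so $\mathbb E[Dz_j]\le\mathbb ED/2$. If $R_j=0$, then $D=0$. With (8), we obtain

$$\tfrac12\,\mathbb ED\le5\,\mathbb E\Gamma_j+3\,\mathbb E\ell.$$

Summing over $t\le T$ and averaging over $j\le H$,

$$\overline D\le6J_T(\sigma)+\frac{20K}H\,\overline D.\tag{9}$$

*2) The next $H$ draws remove almost all avoidable error.* Now define $\Gamma_j$ using $\mathcal B(t)=\mathcal R_{H+1}$, so that the right side of (3) is $K\overline D$. For $H<j\le2H$ we have $\mathcal R_j\subseteq\mathcal B(t)$. When $R_j>0$, the same symmetry argument gives

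$$\mathbb E_j\Gamma_j\ge\frac{C_j^2}{2R_j}\ge\frac{C_j^2}{2D}.$$

Hence $C_j\le\mathbb E_j\Gamma_j/\lambda+\lambda D/2$ for every $\lambda>0$, which is also true when $R_j=0$. By (7), $F(t)\le R_j\le\ell+8C_j$. Sum over $t$, average over these $j$, and choose $\lambda=\sqrt{2K/H}$ to get

$$J_T(\pi)\le J_T(\sigma)+8\sqrt{2K/H}\;\overline D.\tag{10}$$

Finally, let $\varepsilon=100\sqrt{K/L}\le1$, so that $H\ge4999K/\varepsilon^2$. Then (9) gives $\overline D\le6.03\,J_T(\sigma)$, while $8\sqrt{2K/H}\le0.161\,\varepsilon$. The theorem follows from (10). ∎

*Remarks:* For binary links the optimal error is at most the optimal accuracy. Theorem 1 thus also gives at least $1-\varepsilon$ times the optimal reward of [1] for budget $K$.

## V. Network Tracking at the Budget Threshold

### A. Recency-Based Policy

When $L$ is only slightly larger than $K$, few draws can be wasted. Algorithm 2 therefore serves the youngest layers. It can be implemented by storing, for each link, its intervals of levels with a common birth time. There are at most $t$ such intervals at step $t$.

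**Algorithm 2** Recency-Based Policy

**Require:** Indices $w_e(t)$, number of draws $L>K$, and $\eta:=1-K/L$.
**Ensure:** At most $fL$ nodes are sampled at step $t$.

1. Compute the ages of the pending layers, and set $\theta=\eta/4$.
2. For $j=1,\dots,L$: let $\mathcal Y_j$ be the youngest part of $\mathcal R_j$ of mass $\theta R_j$, with ties broken by a fixed rule. Draw $x_j$ uniformly from $\mathcal Y_j$, and select all nodes of its link.
3. Sample the selected nodes and update the estimates.

### B. Performance Guarantee

We first give a bound that does not use independence of the links.

*Lemma 3:* Let $\chi(x):=(1-\alpha(x)-\eta/3)^+$. Suppose that for some $\kappa>0$, and for all links and steps,

$$\int_0^{w_e}\chi(e,z)\,dz\le\ell_e/\kappa.\tag{11}$$

Then Algorithm 2 satisfies $\mathbb E\sum_{t\le T}F(t)\le12\,J_T(\sigma)/(\kappa\eta^2)$.

*Proof:* Apply Lemma 1 with $\mathcal B(t)$ equal to the set of paid layers, which lies in every $\mathcal R_j$. Multiplying $1\le\alpha(x_j)+\chi(x_j)+\eta/3$ by $F(t)\le R_j$ gives

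$$F(t)\le\Gamma_j+\big|\{x\in\mathcal R_j:a(x)<a(x_j)\}\big|+R_j\chi(x_j)+\frac\eta3F(t).\tag{12}$$

The second term vanishes if $a(x_j)=1$. Otherwise it is at most $|\mathcal Y_j|=\theta R_j$. In that case every layer of $\mathcal R_j\setminus\mathcal Y_j$ has age at least 2, so $(1-\theta)R_j\le F(t-1)$. The second term is therefore always at most

$$\frac{\theta}{1-\theta}F(t-1)\le\frac\eta3F(t-1).$$

By (11), the third term has conditional mean $\theta^{-1}\int_{\mathcal Y_j}\chi\le\ell/(\kappa\theta)$.

Let $\overline F=\mathbb E\sum_{t\le T}F(t)$. Summing (12) over $t$, averaging over $j$, and using (3) yields

$$\overline F\le\Big(\frac KL+\frac{2\eta}3\Big)\overline F+\frac{4J_T(\sigma)}{\kappa\eta}.$$

Since $K/L=1-\eta$, the claim follows. ∎

*Theorem 2:* For independent Markov links and any $L>K$, Algorithm 2 with $w_e=\min(r_e,\eta/3)$ and MAP estimates satisfies

$$J_T(\pi)\le\frac{36}{(1-K/L)^3}\,J_T(\sigma)\qquad\text{for all }T\text{ and all }\sigma\in\Pi_K.$$

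In particular, $f\lceil(1+\varepsilon)K\rceil$ nodes per step give a ratio of at most $36(1+1/\varepsilon)^3$.

*Proof:* All pending levels are below $\eta/3$, so (4) implies (11) with $\kappa=1$. Since $r_e\le3w_e/\eta$, we have $J_T(\pi)\le(3/\eta)\,\mathbb E\sum_{t\le T}F(t)$. Apply Lemma 3. ∎

### C. Hardness below the Threshold

Call a link a *fair coin* if its states are independent uniform bits. This is the case $p_{01}=p_{11}=1/2$ of the model in [1].

*Proposition 1:* Fix $f\ge2$ and $c<f$. Suppose that a polynomial-time policy, given a network of fair coins and $K$, samples at most $cK+O(1)$ nodes per step and has a finite error ratio against $\Pi_K$. Then minimum vertex cover in $f$-uniform hypergraphs has a randomized polynomial-time approximation with a constant factor below $f$.

*Proof:* Use the hypergraph as the base network, and let $K^*$ be its minimum cover size. With budget $K^*$ the optimal error is zero. For that input, the policy must therefore select a cover at step 1 with probability one. Run its first step for each $K\le|V|$ and keep the smallest cover found. It has size at most $cK^*+O(1)$. Exhaustive search handles bounded $K^*$, which removes the additive term. ∎

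Approximation within any constant below $f$ is NP-hard under the Unique Games Conjecture [16]. For $f=2$, a recent preprint [17] reports the same hardness without the conjecture. Subject to this hardness, the budget factor $f$ in Theorem 2 cannot be lowered.

## VI. Network Tracking with Correlated Links

### A. Interacting Links

Let the whole network $\mathbf S(t)\in\{0,1\}^E$ be one Markov chain. Given $\mathbf S(t-1)=\mathbf s$, the links flip independently, link $e$ with probability $\varphi_e(\mathbf s)$. Let $\mathbf s^e$ denote $\mathbf s$ with link $e$ flipped.

*Definition 2:* The network has *influence at most* $\Lambda\ge1$ if there are numbers $q_e^0,q_e^1\in(0,1/2]$ such that, for all $e$ and $\mathbf s$,

$$\frac{q_e^{s_e}}\Lambda\le\varphi_e(\mathbf s)\le q_e^{s_e},\qquad\sum_{e'\ne e}|\varphi_{e'}(\mathbf s)-\varphi_{e'}(\mathbf s^e)|\le\Lambda Q_e.\tag{13}$$

Here $Q_e:=\max(q_e^0,q_e^1)$, and we also write $q_e:=\min(q_e^0,q_e^1)$.

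For example, on a complete base network with $N\ge3$ nodes, let $\varphi_e(\mathbf s)=q^{s_e}g_{s_e}(h_e)$. Here $h_e$ is the fraction of the other nodes joined by ON links to both ends of $e$, and $g_0,g_1:[0,1]\to[1/\Lambda,1]$ are $(\Lambda/2)$-Lipschitz. One flip changes at most $2(N-2)$ fractions, each by $1/(N-2)$, so (13) holds. An increasing $g_0$ models triadic closure, the kind of dependence that [1] names as outside its scope.

### B. Performance Guarantee

Let $d_e(t)$ be the time elapsed at step $t$ since the previous observation of $e$, counting time 0 as an observation. Run Algorithm 2 with

$$w_e(t):=q_e\min\big(d_e(t),\,1/Q_e\big).\tag{14}$$

Estimate an unobserved link by its last observed value if $d_e(t)\le1/Q_e$. Otherwise estimate it by a state $s$ with $q_e^s=q_e$. No joint filtering is required.

*Theorem 3:* Suppose that the network has influence at most $\Lambda$, and that $\mathbf S(0)$ is drawn from equilibrium and known to all policies. For any $L>K$, the policy above satisfies

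$$J_T(\pi)\le\frac{10^4\Lambda^3}{(1-K/L)^3}\,J_T(\sigma)$$

for all $T$ and all $\sigma\in\Pi_K$, including policies that exploit the full joint law.

The proof rests on the fact that the other links rarely reveal much about a hidden link. Fix $e$ and $t$, and write $q,Q$ for $q_e,Q_e$. Define $\mathcal F_s$ as in Lemma 2, and let $V_s$ be the conditional MAP error probability for $S_e(t)$ given $\mathcal F_s$.

*Lemma 4:* For $0\le s<t$ and $\zeta\in(0,1)$, with probability at least $1-\zeta$,

$$V_s\ge\frac{\zeta}{128\Lambda^2}\,q\min(t-s,\,1/Q).\tag{15}$$

*Proof:* Put $m=\min(t-s,\,1+\lfloor\zeta/(8\Lambda Q)\rfloor)$, and condition on the network up to time $t-m$. Let $y$ and $\xi$ denote the paths of $e$ and of the other links over the next $m$ steps. Their joint probability factors as $\mu_y(\xi)\,p(y,\xi)$. Here $p$ is the product of the transition probabilities of $e$, and $\mu_y$ is the law of the other links when $e$ is forced to follow $y$. Let $\mu$ be the true law of $\xi$.

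Couple the true and forced dynamics. The other links agree after the first step. By (13), each further step separates them with probability at most $\Lambda Q$. Thus $\mu_y$ is within total variation distance $(m-1)\Lambda Q\le\zeta/8$ of $\mu$.

Let $\mu^{(0)}$ be the law $\mu_y$ for the path with no flip, and let $\mu^{(1)}$ be the average over the $m$ paths with exactly one flip. Each set $\{\xi:\mu^{(i)}(\xi)<\mu(\xi)/2\}$ has $\mu$-probability at most $\zeta/4$. For the path with no flip, $p\ge(1-Q)^m\ge1/4$. For each path with one flip, $p\ge(q/\Lambda)(1-Q)^{m-1}\ge q/(2\Lambda)$.

Outside an event $\mathcal E$ of probability at most $\zeta/2$, the two values of $S_e(t)$ therefore have posterior probabilities at least $1/8$ and $qm/(4\Lambda)$. Since $qm\le1$, this gives $V_{t-m}\ge qm/(8\Lambda)$ outside $\mathcal E$.

By Markov's inequality, $\mathbb P[\mathcal E\mid\mathcal F_s]\le1/2$ with probability at least $1-\zeta$. In that case

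$$V_s\ge\mathbb E[V_{t-m}\mid\mathcal F_s]\ge\frac{qm}{16\Lambda}.$$

Now use $m\ge\frac{\zeta}{8\Lambda}\min(t-s,1/Q)$. ∎

*Proof of Theorem 3:* The indices (14) do not use observed values, so the schedule of $\pi$ is independent of the network. We may therefore let $\mathcal H_t$ consist of the earlier draws alone. Lemmas 1 and 3 hold with the same proofs.

To verify (11), condition on $\mathcal H_t$ and set $\zeta=\eta/3$ and $\kappa=\zeta/(128\Lambda^2)$. Let $b(z)$ be the birth time of $(e,z)$, let $\mathcal N_s$ be as in Lemma 2, and let $\mathcal T_s\in\mathcal F_s$ now be the event (15). Let $\tau$ be the first birth time $s$ at which $\mathcal N_s\cap\mathcal T_s$ holds, or $t$ if there is none. For $s<t$, the event $\{\tau=s\}$ belongs to $\mathcal F_s$, and on it the estimate of $\sigma$ is $\mathcal F_s$-measurable. Therefore

$$\ell_e\ge\kappa\,\mathbb E\big[q\min(t-\tau,\,1/Q)\big].$$

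Every level for which $\mathcal N_{b(z)}\cap\mathcal T_{b(z)}$ holds has $b(z)\ge\tau$. By (14), the levels with any one birth time have mass at most $q$, and all pending levels together have mass at most $q/Q$. Hence

$$\int_0^{w_e}(1-\alpha(e,z)-\zeta)^+dz\le\int_0^{w_e}\mathbb P[\mathcal N_{b(z)}\cap\mathcal T_{b(z)}]\,dz\le\mathbb E\big[q\min(t-\tau,1/Q)\big]\le\frac{\ell_e}\kappa.$$

Lemma 3 now gives $\mathbb E\sum_{t\le T}F(t)\le4608\,\Lambda^2J_T(\sigma)/\eta^3$.

It remains to bound our own error. In equilibrium, the flips $0\to1$ and $1\to0$ of link $e$ have the same probability per step, and by (13) this probability is at most $q$. The last observed value is thus wrong with probability at most $2qd_e(t)$. A state whose flip bound is $Q$ is left with probability at least $Q/\Lambda$, so its equilibrium probability is at most $\Lambda q/Q$. In either case an unobserved link is wrongly estimated with probability at most $2\Lambda w_e(t)$. Therefore $J_T(\pi)\le2\Lambda\,\mathbb E\sum_{t\le T}F(t)$, which completes the proof. ∎

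### C. Hardness under Unrestricted Correlation

*Proposition 2:* Suppose that a polynomial-time node sampling policy with budget $cK$ has a finite error ratio against $\Pi_K$ on all networks whose links are copies of independent fair coins, with repetitions allowed. Then set cover has a randomized polynomial-time $c$-approximation.

*Proof:* Give each element its own fair coin. For each set, create a star with one link per element of the set, copying that element's coin. Zero error requires observing every coin, and a sampled leaf can be replaced by its center. Zero-error selections thus correspond to set covers, and we argue as in Proposition 1. ∎

Set cover is NP-hard to approximate within any constant [18], so Theorem 3 needs some restriction on the correlation.

## VII. Comparison with Other Policies

Three natural alternatives have unbounded error ratios under every constant budget factor.

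*1) Myopic policy:* Under link sampling with budget $L$, take $L$ fair coins and $M\ge2$ symmetric links with flip probability $M^{-2}$ and known initial states. The slow links always have index below $1/2$, so the myopic policy never samples them. Its error per step tends to $M/2$. Cycling through the slow links with $K=1$ gives error at most $L/2+1$ per step.

*2) Greedy coverage of Whittle's indices:* On fair coins all indices are equal, so the greedy policy of [1] becomes the maximum-degree heuristic for vertex cover. That heuristic can need a logarithmic factor more nodes than the optimum [19]. It can therefore have positive error with $cK$ nodes when $K$ nodes achieve zero. This example does not apply to exact maximum coverage, which is NP-hard to compute.

*3) Schedules that ignore the observations:* Under link sampling, take $M$ three-state links. Independently with probability $M^{-2}$, a link is redrawn uniformly from $\{1,2\}$ at every step, and otherwise it stays in state 0. Any such schedule with budget at most $M/2$ has error at least $1/(4M)$ per step. With $K=1$, scanning once and then watching an active link gives long-run error at most $1/(4M^2)$. Feedback is thus essential in Theorems 1 and 2.

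## VIII. Conclusion

For independent Markov links, randomizing the myopic rule and enlarging the budget by a constant factor brings the error arbitrarily close to that of the optimal node sampling policy. A constant ratio is available as soon as the budget factor exceeds 2, which is best possible subject to the hardness of vertex cover. Neither guarantee depends on the topology or on the link dynamics, and the second extends to links with bounded influence started from a known equilibrium sample. Lemma 2 relies on exact observations and on the 0–1 loss, and it remains open whether comparable guarantees hold without them.
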